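# On the Suboptimality of Pessimism in Batch Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In batch policy optimization a policy must be chosen from logged data alone. The accepted method is pessimism: subtract a penalty from each policy's estimated value, then maximize. Xiao et al. (2021) justified this method in finite-armed bandits through a weighted-minimax criterion. We give three results showing that the justification fails in $d$-dimensional linear bandits, and that no choice of penalty repairs it. First, under the weighted-minimax criterion, the best penalty for a problem can lose a factor of order $\sqrt d$ to the best algorithm, and this order is tight. Second, the same holds up to a logarithm when the learner must compete with every covered policy. There are problems where a simple algorithm matches each policy to within a constant times the standard error of that policy's estimated value, while *every* penalty loses a factor $\Omega(\sqrt d/\log d)$. Third, nothing is lost if a convex penalty is placed on the *reward estimate* and the policy is then chosen greedily. Such algorithms match any algorithm on all instances simultaneously, to arbitrary accuracy.

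## 1 Introduction

We study *batch policy optimization*, in which a learner selects a policy from a dataset that it cannot extend. The data usually say much more about some policies than about others. A good algorithm should therefore come close to every policy that the data cover, even when other policies are covered poorly.

The standard way to obtain such guarantees is the *pessimistic principle* (Swaminathan and Joachims, 2015; Buckman et al., 2020; Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021). Xiao et al. (2021) looked for its decision-theoretic basis in finite-armed bandits. They found that minimax optimality does not separate pessimism from optimism, and that instance optimality is unattainable. They then divided the regret by the difficulty of predicting the optimal value, and showed that the lower confidence bound (LCB) algorithm is nearly optimal under this weighting.

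With function approximation, the known optimality results for pessimism take a worst case over datasets and policy classes (Zanette et al., 2021; Li et al., 2022). They leave open the question that a practitioner faces: *for the given dataset and policy class, is some pessimistic algorithm nearly optimal?* We answer this question for linear bandits. We allow an arbitrary penalty on pure and mixed policies. It may be random and tailored to the problem, provided that it does not depend on the reward estimate.

*First*, under the weighted-minimax criterion, the worst-case ratio between the best penalty and the best algorithm is $\Theta(\sqrt d)$. A factor $\sqrt d$ in regret is a factor $d$ in sample size.

*Second*, our main result establishes the same gap, up to a logarithm, for the more demanding goal of competing with every policy according to its coverage. We construct problems where optimization is as easy as evaluating one fixed policy, with no dependence on the dimension or on the number of policies. On these problems every penalty pays nearly the full price of the dimension. The cause is a symmetry in how penalized algorithms respond to their inputs, which a good algorithm has to violate. We also show that no argument based on a valid lower confidence bound, however constructed, can establish the optimal guarantee.

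*Third*, we identify a class that does have a decision-theoretic justification. Least squares with a convex penalty on the reward parameter, followed by a greedy choice, can match any algorithm instance by instance. For independent arms this class contains LCB, so the distinction between penalizing policies and penalizing rewards does not arise there.

Section 2 fixes the setting, and Sections 3 to 5 present the three results. Section 6 reviews earlier work and Section 7 concludes. All proofs are in the appendix.

## 2 Problem setup

A policy is identified with its expected feature vector. The policies form a finite set $\Pi\subset\mathbb R^d\setminus\{0\}$ that spans $\mathbb R^d$. The value of $\pi$ is $\langle\pi,\theta\rangle$, where the unknown parameter lies in
$$\Theta=\{\theta:|\langle\pi,\theta\rangle|\le1\text{ for all }\pi\in\Pi\}.$$

The data are rewards $\langle x_j,\theta\rangle+\varepsilon_j$ at fixed design points $x_j$, with independent standard Gaussian noise. The matrix $\Lambda=\sum_jx_jx_j^\top$ is invertible, so the least-squares estimate
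$$X\sim\mathcal N(\theta,\Lambda^{-1})$$
is sufficient. A *problem* is a pair $(\Pi,\Lambda)$, known to the learner. Finite-armed bandits are the case $\Pi=\{e_1,\dots,e_d\}$ and $\Lambda=\mathrm{diag}(n_1,\dots,n_d)$.

An algorithm $\mathcal A$, possibly randomized, returns a mixture of policies $\mathcal A(X)\in\mathrm{conv}\,\Pi$. Its value and regret are
$$V(\mathcal A,\theta)=\mathbb E_\theta\langle\mathcal A(X),\theta\rangle,\qquad \mathcal R(\mathcal A,\theta)=\max_{\pi\in\Pi}\langle\pi,\theta\rangle-V(\mathcal A,\theta).$$

The coverage of $\pi$ is measured by the standard error of its estimated value, $\sigma(\pi)=(\pi^\top\Lambda^{-1}\pi)^{1/2}$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be its extremes over $\Pi$, and let $\kappa=\sigma_{\max}/\sigma_{\min}$. Let $\sigma^*(\theta)$ be the smallest standard error of an optimal policy. We use two criteria:
$$\mathsf W(\mathcal A)=\sup_{\theta\in\Theta}\frac{\mathcal R(\mathcal A,\theta)}{\sigma^*(\theta)},\qquad 
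\mathsf C(\mathcal A)=\sup_{\theta\in\Theta}\max_{\pi\in\Pi}\frac{\langle\pi,\theta\rangle-V(\mathcal A,\theta)}{\sigma(\pi)}.$$
The first extends the *weighted-minimax* criterion of Xiao et al. (2021), who show that their weight is within constants of $\sigma^*(\theta)$. The second is the *comparator-dependent* criterion, the form of guarantee in their Corollary 3. Always $\mathsf W\le\mathsf C$.

**Definition 1 (Policy-penalized algorithm).** An algorithm is *policy-penalized* if
$$\mathcal A(X)\in\operatorname*{arg\,max}_{\pi\in\mathrm{conv}\,\Pi}\ \langle\pi,X\rangle-p_\xi(\pi).$$
Here $\xi$ is a random seed, independent of $X$, whose law does not depend on $\theta$. The penalty $p_\xi:\mathrm{conv}\,\Pi\to\mathbb R\cup\{+\infty\}$ is arbitrary but not identically $+\infty$.

This class includes:

- all confidence-adjusted index algorithms, including LCB, UCB and greedy;
- pointwise pessimism based on least squares;
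- maximization of the worst-case value, or of the worst-case advantage over a reference policy, on a confidence set $X+K$ of any fixed shape, such as the $\ell_p$ sets of Li et al. (2022);
- regularization toward a behavior policy by any divergence or trust region.

The penalty may also use the regression residuals, for example through empirical variances, because these are independent of $X$.

**Definition 2 (Reward-penalized algorithm).** An algorithm is *reward-penalized* if, for some closed proper convex function $q$, it computes
$$\tilde\theta=\operatorname*{arg\,min}_{\theta\in\mathbb R^d}\ \tfrac12(X-\theta)^\top\Lambda(X-\theta)+q(\theta)$$
and returns a maximizer of $\langle\pi,\tilde\theta\rangle$ over $\Pi$.

## 3 Weighted-Minimax Analysis

We first bound how much a policy penalty can lose.

**Theorem 1.** *Let $\alpha=\sqrt d+\sqrt{2\log\kappa}$. On every problem, the algorithm that maximizes $\langle\pi,X\rangle-\alpha\sigma(\pi)$ over $\Pi$ has $\mathsf C\le\alpha+2$. If $\sigma_{\max}\le1$, then*
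$$\inf_{\mathcal A\text{ policy-penalized}}\mathsf C(\mathcal A)\le14(\alpha+2)\inf_{\mathcal A}\mathsf W(\mathcal A).$$

The penalty in Theorem 1 is crude, since it protects against errors in all directions at once. One would expect a penalty fitted to $\Pi$ to remove most of the factor $\sqrt d$. This is false.

**Theorem 2.** *For every integer $m\ge2$ there is a problem $(\Pi,\Lambda)$ with $d=2m+1$, $\sigma_{\max}\le1$ and $\kappa\le d^2$ such that, on $(\Pi,N\Lambda)$ for every $N\ge1$,*
$$\inf_{\mathcal A}\mathsf W(\mathcal A)\le22,\qquad\inf_{\mathcal A\text{ policy-penalized}}\mathsf W(\mathcal A)\ge\frac{\sqrt m}{68}.$$

Replacing $\Lambda$ by $N\Lambda$ means repeating the design $N$ times, so the gap does not close with more data.

In the construction, a covered policy is optimal only when certain precisely measured coordinates reveal the signs of certain noisy ones. The good algorithm follows the precise coordinates unless the data clearly contradict them. A policy-penalized algorithm cannot react sharply to coordinates that change the estimated values only slightly.

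This construction relies on a feature of $\mathsf W$: the criterion asks little of an algorithm as soon as a poorly covered policy is optimal, by however small a margin. Pessimism promises more, because it competes with covered policies whether or not they are optimal. We next ask whether it is the best way to keep that promise.

## 4 Comparator-Dependent Analysis

The following is our main result.

**Theorem 3.** *For every integer $m\ge2^{16}$ there is a problem $(\Pi,\Lambda)$ with $d=2m+2$, $\sigma_{\max}\le1$ and $\kappa\le d^2$ such that the following hold on $(\Pi,N\Lambda)$ for every $N\ge1$.*

1. *An explicit, deterministic, reward-penalized algorithm has $\mathsf C(\mathcal A)\le34$.*
2. *Every policy-penalized algorithm has*
$$\mathsf C(\mathcal A)\ge\frac{\sqrt m}{21\lceil\log_2(64m)\rceil}.$$

By Theorem 1, the ratio $\sqrt d/\log d$ is the largest possible up to the logarithm.

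The core of the construction is a contextual bandit with $m$ contexts. Put $L=\sqrt m$. Context $i$ has its own parameter $(t_i,y_i)\in\mathbb R^2$, and action $(u,v)$ earns $ut_i+vy_i$ there. The five actions are
$$G=G_0\cup\{(1,L),(1,-L)\},\qquad G_0=\{(0,0),(1,1),(1,-1)\}.$$
A policy chooses one action per context, and its value is the sum of the earnings. The learner sees independent estimates
$$T_i\sim\mathcal N(t_i,1/m),\qquad Y_i\sim\mathcal N(y_i,1).\tag{1}$$

For an interpretation, let $u$ indicate whether a treatment is given and let $v$ be a change of dose. The effect $t_i$ of the standard dose is known accurately, while the slope $y_i$ is not. The mild actions in $G_0$ are well covered, and the two aggressive actions are not.

The policies in $G_0^m$ have standard error at most $\sqrt{m+1}$. The realized regret against them is
$$\mathrm{Reg}=\max_{\pi\in G_0^m}\langle\pi,\theta\rangle-\langle\mathcal A(X),\theta\rangle=\sum_{i=1}^m(t_i+|y_i|)_+-\langle\mathcal A(X),\theta\rangle.$$
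Propositions 1 to 3 concern this bandit, with $m\ge2^{16}$ and $\theta$ ranging over $\mathbb R^{2m}$. Theorem 3 follows from the first two by appending two features that set the weights $\sigma(\pi)$, and then rescaling.

### 4.1 Comparator-dependent Upper Bound

For $z\ge0$ define
$$\beta(z)=\sqrt{2\log_+\!\left(\frac{L^2\min\{z,1\}}{14}\right)},\qquad q(\theta)=\sum_{i=1}^m\int_0^{|y_i|}\beta(z)\,dz,$$
where $\log_+=\max\{\log,0\}$. Since $\beta$ is nondecreasing, $q$ is convex.

The penalized estimate keeps $T_i$. It replaces $Y_i$ by the number $\tilde y_i$ of the same sign with $|\tilde y_i|+\beta(|\tilde y_i|)=|Y_i|$. With $z_i=(-T_i)_+/L$, the greedy action is almost surely
$$\begin{cases}(1,\,L\operatorname{sign}Y_i)&\text{if }|Y_i|>z_i+\beta(z_i),\\ (0,0)&\text{otherwise.}\end{cases}\tag{2}$$

**Proposition 1.** *For every $\theta$, algorithm (2) satisfies $\mathbb E_\theta\exp\big(\mathrm{Reg}/(2\sqrt m)\big)\le e^{17}$. Hence $\mathbb E_\theta\mathrm{Reg}\le34\sqrt m$, and $\mathrm{Reg}\le2\sqrt m\,(17+\log(1/\delta))$ with probability at least $1-\delta$.*

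**Discussion.** The algorithm competes with covered policies by using poorly covered actions. Suppose that $t=0$ and $y$ is small. The best mild action earns $|y|$. The sign of $Y$ is barely better than a coin flip, but an aggressive action amplifies this edge and earns about $Ly^2$ on average. The shortfall $|y|-Ly^2$ is at most of order $1/L$.

If instead the treatment has a cost $x=-t$ between $1/L$ and $1$, the algorithm takes the aggressive action with probability roughly $1/(Lx)$. This wastes only $O(1/L)$ when $y=0$, and it earns enough once $|y|>x$. Over $m$ contexts the regret is $O(m/L)=O(\sqrt m)$. The tail bound shows that these risks average out across contexts.

### 4.2 Comparator-dependent Lower Bound

**Proposition 2.** *Let $J=\lceil\log_2(64m)\rceil$. There is a finite set of parameters such that every policy-penalized algorithm has*
$$\max_\theta\mathbb E_\theta\mathrm{Reg}\ge\frac m{12J},\qquad\max_\theta\mathbb P_\theta\Big(\mathrm{Reg}\ge\frac m{24J}\Big)\ge m^{-2},$$
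*where the maxima are over that set.*

Thus the separation holds both in expectation and at polynomially small failure probability. We outline the argument. Let $(u,v)$ be the algorithm's expected action in one context, as a function of that context's parameter $(t,y)$.

*Step 1.* Whatever the penalty, $(u,v)$ is the gradient of a convex function. In particular,
$$\partial_tv=\partial_yu.\tag{3}$$

*Step 2.* Suppose that the regret in this context is at most $b$. At $t=0$, the dose $v$ must then rise by at least $1$ as $y$ moves from $-2b$ to $2b$. At $y=0$ and $t<0$, the treatment probability must satisfy $u\le b/|t|$. Since $|v|\le Lu$, the dose hardly responds to $y$ when $t$ is very negative.

*Step 3.* By (3), the response of $v$ to $y$ can build up with $t$ only through the curvature of $u$ in $y$. Gaussian smoothing makes this curvature small wherever $u$ is small. Integrating over $t$ gives $b\gtrsim1/\log L$, whereas algorithm (2) attains $O(1/L)$. A product prior adds these losses over the contexts.

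A penalty that may depend on $X$ can represent any algorithm, so no lower bound can separate all such penalties from the optimum. We can still rule out the *argument* behind pessimism. That argument exhibits a lower confidence bound on the value of the chosen policy, and shows that this bound is nearly as large as the value of each covered policy.

**Proposition 3.** *Let $\mathcal A$ be any algorithm and $\underline V$ any statistic such that, for every $\theta$,*
$$\mathbb P_\theta\big(\underline V\le\langle\mathcal A(X),\theta\rangle\big)\ge\tfrac34,\qquad\mathbb P_\theta\Big(\underline V\ge\max_{\pi\in G_0^m}\langle\pi,\theta\rangle-r\Big)\ge\tfrac34.$$
*Then $r\ge m^{3/4}$.*

Algorithm (2) has regret $O(m^{1/2})$. It is therefore polynomially better than any lower confidence bound can certify.

## 5 A Characterization of Optimal Algorithms

Algorithm (2) is reward-penalized, and this form can always be used.

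**Theorem 4.** *For every problem, every algorithm $\mathcal A$ and every $\eta>0$, there is a reward-penalized algorithm $\mathcal A'$ such that*
$$\mathcal R(\mathcal A',\theta)\le\mathcal R(\mathcal A,\theta)+\eta\qquad\text{for all }\theta\in\Theta.$$
*In particular, restricting to reward-penalized algorithms changes neither $\inf\mathsf W$ nor $\inf\mathsf C$.*

The proof is a short consequence of classical ideas. Bayes rules form a complete class in the sense of Wald (1950), and a Gaussian posterior mean is the gradient of a convex function. A posterior mean need not solve a convex penalized least-squares problem (Gribonval, 2011). A small positive multiple of it does, and the greedy choice is unaffected by this scaling.

For independent arms, adding a bias $b_i$ to the index of arm $i$ is the same as using the linear reward penalty $q(\theta)=-\sum_in_ib_i\theta_i$. The index algorithms of Xiao et al. (2021) thus belong to both of our classes. When policies share features the classes differ, and Theorems 2 to 4 show that only reward penalization remains optimal in general.

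## 6 Related work

Our criteria come from Xiao et al. (2021), and Definition 1 extends their confidence-adjusted index algorithms. The closest work on linear models is that of Li et al. (2022). They prove that $\ell_\infty$ pessimism is minimax optimal, up to logarithms, over a family of coverage classes, and that other $\ell_p$ rules lack this adaptivity. Their separation is between different penalties, and their minimax bounds allow the hard design to be chosen. Ours fixes the problem and separates all penalties from the optimum, so the two are consistent.

Several papers find fault with particular pessimistic rules. Rashidinejad et al. (2021) show that LCB is not adaptively optimal in bandits whose action counts reveal the best arm. Theorem 2 similarly treats coverage of the optimal policy as side information, while Theorem 3 does not. Petrik et al. (2024) argue against LCB for a Bayesian regret objective. Liu et al. (2026) show that value-centric pessimism can be worse than policy-centric pessimism. We know of no earlier polynomial separation that applies to every policy penalty.

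Di et al. (2026) characterize the unweighted minimax sample complexity of offline bandits with convex reward classes, up to doubly logarithmic factors. That criterion compares the learner with the best policy regardless of coverage, and does not address the guarantees studied here. Zhang et al. (2024) use stochastic policies to average out noise within a trust region.

Smith and Winkler (2006) recommend Bayesian shrinkage of value estimates as a remedy for the optimizer's curse, and Theorem 4 is in that spirit. The gradient structure behind (3) is cyclic monotonicity (Rockafellar, 1970). It also characterizes truthful mechanisms (Rochet, 1987), and using monotonicity to prove approximation lower bounds is an idea from mechanism design (Nisan and Ronen, 2001).

## 7 Conclusion

In linear bandits, penalizing policies can cost a factor of order $\sqrt d$ under the criterion that was introduced to justify pessimism. The cost persists, up to a logarithm, when the goal is to compete with all covered policies. Penalizing the reward estimate has no such cost.

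The separations are worst-case statements about constructed problems with a correctly specified linear model, and we have not optimized the constants. Theorem 4 proves that a good reward penalty exists but does not compute it efficiently. It remains open to find such penalties in general, and to decide whether the factor $d^{1/4}$ in Proposition 3 is the largest possible price of certifying a high-probability guarantee.

# Appendix

Throughout, $g$ is a standard Gaussian variable or vector, $\varphi$ is its density, and $Q(x)=\mathbb P(g>x)$ in one dimension. We use $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$.

## A Preliminaries

### A.1 Rescaling

Consider $(c\Pi_0,N\Lambda)$ with $c>0$, and substitute $\theta'=\sqrt N\theta$ and $X'=\sqrt NX$. Then $X'\sim\mathcal N(\theta',\Lambda^{-1})$. Values and standard errors are those of $(\Pi_0,\Lambda)$ multiplied by $c/\sqrt N$, and both classes of algorithms are preserved. The parameter set becomes
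$$\{\theta':|\langle\pi,\theta'\rangle|\le\sqrt N/c\text{ for all }\pi\in\Pi_0\}.$$
If $c$ is small enough, then for all $N\ge1$ this set contains any prescribed finite set, and $\sigma_{\max}\le1$.

For Theorems 2 and 3 it therefore suffices to work with an unscaled problem. We prove the upper bounds over all of $\mathbb R^d$, and the lower bounds over finite sets that do not depend on the algorithm.

### A.2 The structure of policy-penalized algorithms

A map $F:\mathbb R^k\to\mathbb R^k$ is *cyclically monotone* if $\sum_{j<n}\langle F(x_j),x_{j+1}-x_j\rangle\le0$ whenever $x_n=x_0$. Such a map is a selection from the subdifferential of a convex function (Rockafellar, 1970, Theorem 24.8). If $F$ is also smooth, it is the gradient of that function, so its Jacobian is symmetric and positive semidefinite.

Let $K\subset\mathbb R^2$ be compact and convex. A *gradient rule on $K$* is a measurable map $(\hat u,\hat v):\mathbb R^2\to K$ whose mean under model (1),
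$$(u,v)(t,y)=\mathbb E_{t,y}\,(\hat u,\hat v)(T,Y),$$
is cyclically monotone. Gradient rules form a convex set. The mean is smooth, being a Gaussian convolution of a bounded function. Hence $\partial_tv=\partial_yu$, and the Jacobian of $(u,v)$ is positive semidefinite.

**Lemma 1.** *Consider a problem with $m$ blocks observed as in (1), and possibly further, independently observed coordinates. Suppose that each block of each policy lies in $K$. Draw the parameters of the blocks other than $i$ from a fixed finitely supported prior, and set the further parameters to zero. For a policy-penalized algorithm, average the $i$th block of the output over all randomness except $(T_i,Y_i)$. The result is a gradient rule on $K$.*

*Proof.* Fix the seed and let $H(x)=\max_\pi\{\langle\pi,x\rangle-p_\xi(\pi)\}$. For all $x,x'$,
$$H(x')\ge H(x)+\langle\mathcal A(x),x'-x\rangle.$$
Summing around a cycle shows that $\mathcal A$ is cyclically monotone. Apply this to points $x_j=\theta_j+\zeta$, where the $\theta_j$ differ only in block $i$ and the noise $\zeta\sim\mathcal N(0,\Lambda^{-1})$ is shared. Then take expectations over $\zeta$, the seed and the other parameters. ∎

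## B Proof of Weighted-Minimax Results

### B.1 Proof of Theorem 1

Change coordinates so that $\Lambda=I$. Then $X=\theta+g$ and $\sigma(\pi)=\|\pi\|$. The output $\hat\pi$ satisfies, for every $\pi\in\Pi$,
$$\langle\pi-\hat\pi,\theta\rangle\le\alpha\|\pi\|-\alpha\|\hat\pi\|+\langle\hat\pi-\pi,g\rangle\le\alpha\|\pi\|-\langle\pi,g\rangle+\sigma_{\max}(\|g\|-\alpha)_+.$$
Gaussian concentration gives $\mathbb P(\|g\|>\sqrt d+s)\le e^{-s^2/2}$, so $\mathbb E(\|g\|-\alpha)_+\le2/\kappa$. Taking expectations proves $\mathsf C\le\alpha+2$.

Let $D$ be the diameter of $\Pi$. If $D=0$ there is nothing more to prove. Otherwise let $e$ be a unit vector along a diameter. Since $\sigma_{\max}\le1$, both $\pm e$ lie in $\Theta$. The regrets of any fixed mixture at $e$ and $-e$ sum to at least $D$. Every algorithm therefore has
$$\mathcal R(\mathcal A,e)+\mathcal R(\mathcal A,-e)\ge D\int\min\{\varphi(x-e),\varphi(x+e)\}\,dx=2Q(1)D,$$
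and so $\inf\mathsf W\ge D/(7\sigma_{\max})$.

If $\kappa\ge2$, then $D\ge\sigma_{\max}/2$ and $\inf\mathsf W\ge1/14$, which suffices. If $\kappa<2$, use the greedy algorithm. Its regret is at most $D\,\mathbb E\|g\|\le D\sqrt d$, so it has $\mathsf C\le2D\sqrt d/\sigma_{\max}\le14\sqrt d\inf\mathsf W$. ∎

### B.2 Proof of Theorem 2

Take $m$ blocks observed as in (1), and one more coordinate $\omega$ observed as $X_\omega\sim\mathcal N(\omega,1)$. Let
$$E_0=\{\pm(1,1)\},\qquad E=E_0\cup\{\pm(\tfrac32,0),\pm(0,\tfrac32)\},$$
$$\Pi_0=\big(E_0^m\times\{0\}\big)\cup\big(E^m\times\{\pm m^2\}\big).$$
Call the policies in the first set covered. Their standard error is $\sqrt{m+1}$. The others have standard error in $[m^2,2m^2]$, so $\kappa\le d^2$.

**Upper bound.** Put $\gamma=2\sqrt{\log m}$. In each block, take $\operatorname{sign}(T)(1,1)$ as the default. Replace it by the greedy action for $(T,Y)$ only if that action's estimated advantage exceeds $4\gamma$. In the last coordinate play $m^2\operatorname{sign}X_\omega$.

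Let $\epsilon=\max\{|T-t|,|Y-y|\}$. Actions in $E$ differ by at most $4$ in $\ell_1$ norm, so the regret in a block is at most $4\gamma+4\epsilon$. The last coordinate contributes expected regret $2m^2|\omega|Q(|\omega|)\le m^2$. Since $\mathbb E\epsilon^2\le2$, the total is at most $m(4\gamma+6)+m^2\le22m^2$. This proves the bound whenever no covered policy is optimal.

Now suppose that a covered policy is optimal. Then $\omega=0$, and every block has $|t+y|\ge\frac32\max\{|t|,|y|\}$. So $t$ and $y$ have the same sign and $|y|\le2|t|$. The default is suboptimal only if $T$ has the wrong sign, in which case it loses $2|t+y|\le6|t|\le6|T-t|$.

If $\epsilon\le\gamma$, replacing the default can only increase the true value. If $\epsilon>\gamma$, which has probability at most $2/m^2$, the regret is at most $8\epsilon$. By Cauchy–Schwarz, the expected regret per block is at most $6/\sqrt m+16/m$. The total is at most $22\sqrt m$, so $\mathsf W\le22$.

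**Lower bound.** Take a gradient rule on $\mathrm{conv}\,E$ and put $s=1/12$. Let $M(r)$ be the Jacobian of $(u,v)$ at $(r,r)$, and let $\mathbf 1=(1,1)^\top$. Since $|\hat v|\le3/2$, we have $M_{22}=\mathbb E[\hat v\cdot(Y-y)]\le3/2$. Since $|u+v|\le2$, we have $\int_{-s}^s\mathbf 1^\top M\mathbf 1\,dr\le4$. As $M$ is symmetric and positive semidefinite, Cauchy–Schwarz gives
$$v(s,s)-v(-s,-s)=\int_{-s}^se_2^\top M\mathbf 1\,dr\le\int_{-s}^s\sqrt{M_{22}\cdot\mathbf 1^\top M\mathbf 1}\,dr\le\sqrt{3s\cdot4}=1.\tag{4}$$

The regrets at $(s,s)$ and $(-s,-s)$ are $s\delta_+$ and $s\delta_-$, where
$$\delta_+=2-(u+v)(s,s),\qquad\delta_-=2+(u+v)(-s,-s).$$
The inequality $v\ge2(u+v)-3$ holds at the six points of $E$, and hence on $\mathrm{conv}\,E$. Using also the symmetry of $E$, we get $v(s,s)\ge1-2\delta_+$ and $-v(-s,-s)\ge1-2\delta_-$. With (4) this gives $\delta_++\delta_-\ge1/2$. The average of the two regrets is therefore at least $1/48$.

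Draw the blocks independently and uniformly from $\{\pm(s,s)\}$, and set $\omega=0$. By Lemma 1, every policy-penalized algorithm has average regret at least $m/48$. A covered policy is optimal at each of these parameters, so
$$\mathsf W\ge\frac m{48\sqrt{m+1}}\ge\frac{\sqrt m}{68}.$$
Rescaling as in A.1 finishes the proof. ∎

## C Proof of Comparator-dependent Results

In this appendix $L=\sqrt m\ge256$.

### C.1 Proof of Proposition 1

Consider one context, and first suppose that $T=t$. Let $U$ be the value of the chosen action and let $R=(t+|y|)_+-U$. We claim that
$$\log\mathbb E\,e^{R/(2L)}\le16/L^2.\tag{5}$$

By symmetry assume $y\ge0$. For $t>0$ the law of $R$ is the same as for $t=0$, so assume $t=-Lz$ with $z\ge0$. Write $\beta=\beta(z)$, $w=y-z$ and $s=y+z$. Then $U=Lw$ with probability $P_+=Q(\beta-w)$, $U=-Ls$ with probability $P_-=Q(\beta+s)$, and $U=0$ otherwise. Hence
$$\log\mathbb E\,e^{R/(2L)}\le\frac{(y-Lz)_+}{2L}+B,\qquad B=P_+(e^{-w/2}-1)+P_-(e^{s/2}-1).\tag{6}$$

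The definition of $\beta$ gives $e^{-\beta^2/2}\min\{z,1\}\le14/L^2$. So whenever $r\ge0$ and $0\le r-r'\le2z$,
$$Q(\beta+r)\big(e^{r/2}-e^{r'/2}\big)\le\tfrac12e^{-\beta^2/2}e^{(r-r^2)/2}\min\{z,1\}\le\frac{7e^{1/8}}{L^2}\le\frac8{L^2}.\tag{7}$$
If $y\le z$, apply (7) to both terms of $B$, with $r=z\mp y$ and $r'=0$. This proves (5) in that case.

Now let $y>z$, so that $w>0$. Rewrite
$$B=P_-(e^{s/2}-e^{w/2})-(1-e^{-w/2})(P_+-e^{w/2}P_-).$$
The Gaussian hazard rate $\varphi/Q$ exceeds $1/2$ on $[0,\infty)$, and $s\ge w$. Therefore $e^{w/2}P_-\le Q(\beta)$. Also $1-e^{-w/2}\ge\frac38\min\{w,1\}$. With (7), this gives
$$B\le\frac8{L^2}-\Gamma,\qquad\Gamma=\tfrac38\min\{w,1\}\,\mathbb P(\beta-w<g\le\beta).\tag{8}$$
If $y\le Lz$, then (5) follows. Otherwise $w\ge y/2>Lz/2$, and the first term in (6) is at most $w/L$. There are three cases.

*Case 1: $w\le\beta$.* Then $\beta>0$, so $\varphi(\beta)\ge14/(\sqrt{2\pi}L^2z)$. For $0\le r\le w$ we have $\beta r-r^2/2\ge wr/2$. Thus
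$$\mathbb P(\beta-w<g\le\beta)=\varphi(\beta)\int_0^we^{\beta r-r^2/2}\,dr\ge\varphi(\beta)\Big(w+\frac{w^3}4\Big)\ge\varphi(\beta)\,w\max\{1,w\}.$$
Using $w>Lz/2$,
$$\Gamma\ge\tfrac38w^2\varphi(\beta)\ge\frac{21}{8\sqrt{2\pi}}\cdot\frac wL\ge\frac wL.$$
Now (6) and (8) give (5).

*Case 2: $\beta<w\le L/16$.* The interval $(\beta-w,\beta]$ has length $w$ and contains $0$, so its probability is at least $\min\{w,1\}/6$. Therefore
$$\frac wL-\Gamma\le\frac wL-\frac{\min\{w,1\}^2}{16}\le\frac4{L^2},$$
and (5) follows again.

*Case 3: $w>L/16$.* Since $L\ge256$ and $\beta\le2\sqrt{\log L}$, we have $w\ge\max\{16,2\beta\}$. Directly,
$$\mathbb E\,e^{-U/(2L)}\le e^{-w/2}+Q(w-\beta)+Q(s)e^{s/2}\le3e^{-w/2}\le e^{-w/L}.$$
So the left side of (5) is at most $0$. This completes the proof of (5).

We now restore the noise in $T$. The first coordinates of any two actions differ by at most $1$. The regret at $(t,y)$ therefore exceeds the regret at $(T,y)$ by at most $|T-t|$, and (5) applies to the latter conditionally on $T$. By Jensen's inequality,
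$$\mathbb E\,e^{|T-t|/(2L)}=\mathbb E\,e^{|g|/(2L^2)}\le\big(\mathbb E\,e^{|g|}\big)^{1/(2L^2)}\le e^{1/L^2}.$$
Each context thus contributes a factor of at most $e^{17/L^2}$. Multiplying over the $m=L^2$ independent contexts proves the exponential bound. The other two claims follow from the inequalities of Jensen and Markov. ∎

### C.2 Proof of Proposition 2

The convex hull of $G$ is $K=\{(u,v):0\le u\le1,\ |v|\le Lu\}$. For a gradient rule on $K$, let
$$r(t,y)=(t+|y|)_+-t\,u(t,y)-y\,v(t,y).$$
Put $b=1/(12J)$ and
$$S=\{(0,2b),(0,-2b)\}\cup\{(-2^jb,0):0\le j\le J\}.$$

**Lemma 2.** *Every gradient rule on $K$ has $\max_Sr>b$.*

*Proof.* Suppose that $r\le b$ on $S$. Put $h=2b$ and $\Delta(t)=v(t,h)-v(t,-h)$. The constraints at $(0,\pm h)$ give $v(0,h)\ge1/2$ and $v(0,-h)\le-1/2$, so
$$\Delta(0)\ge1.\tag{9}$$
The constraint at $(-2^jb,0)$ gives $u(-2^jb,0)\le2^{-j}$. Since $\partial_tu\ge0$,
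$$u(t,0)\le2^{-j}\qquad\text{for }t\le-2^jb\text{ and }0\le j\le J.\tag{10}$$

Let $f_t(x)=\mathbb E\,\hat u(T,x)\in[0,1]$, where $T\sim\mathcal N(t,1/m)$. A change of measure gives
$$u(t,y)=\mathbb E\big[f_t(g)e^{yg-y^2/2}\big].$$
At $t_0=-2^Jb$, Cauchy–Schwarz and (10) yield $u(t_0,\pm h)\le2^{-J/2}e^{h^2/2}$. Since $|v|\le Lu$, $2^{J/2}\ge8L$ and $h\le1/6$,
$$\Delta(t_0)\le2/7.\tag{11}$$

Next we use $\partial_tv=\partial_yu$:
$$\begin{aligned}\Delta'(t)&=\partial_yu(t,h)-\partial_yu(t,-h)\\&=2e^{-h^2/2}\,\mathbb E\big[f_t(g)\big(g\sinh(hg)-h\cosh(hg)\big)\big]\\&\le2h\,\mathbb E\big[f_t(g)\,g^2\cosh(hg)\big].\end{aligned}$$
On $\{|g|\le2\sqrt J\}$ we have $|hg|\le1/3$, so $g^2\cosh(hg)\le5J$. By Cauchy–Schwarz and $\cosh^2(hg)\le\cosh g$, the complement contributes at most
$$\big(\mathbb E[g^4\cosh g]\big)^{1/2}\,\mathbb P(|g|>2\sqrt J)^{1/2}\le(10\sqrt e)^{1/2}e^{-J}\le5\cdot2^{-J}$$
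to the last expectation. Consequently, if $u(t,0)\le2^{-j}$ with $0\le j\le J$, then
$$\Delta'(t)\le2h\,(5J\,2^{-j}+5\cdot2^{-J})\le40\,bJ\,2^{-j}.$$

Apply this with $j=0$ on $[-b,0]$. For $0\le j<J$, apply it on $[-2^{j+1}b,-2^jb]$ using (10). Each of these $J+1$ intervals contributes at most $40b^2J$, so
$$\Delta(0)-\Delta(t_0)\le40b^2J(J+1)\le80b^2J^2=5/9.$$
With (11) this gives $\Delta(0)\le2/7+5/9<1$, contradicting (9). ∎

The vectors $(r(x))_{x\in S}$ of gradient rules form a convex set. By Lemma 2, this set is disjoint from $(-\infty,b]^S$. A separating hyperplane gives a probability distribution $\lambda$ on $S$ with $\int r\,d\lambda\ge b$ for every gradient rule.

Draw $\theta$ from $\lambda^{\otimes m}$. Applying Lemma 1 to each context shows that every policy-penalized algorithm has $\mathbb E\,\mathrm{Reg}\ge mb$. This proves the first claim, with the finite set $S^m$.

On $S$, the regret in one context is at most $\max\{2^Jb,\ 2b(1+L)\}\le m$. Here we used $2^J\le128m$ and $J\ge22$. So $\mathrm{Reg}\le m^2$, and under the same prior
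$$\mathbb P(\mathrm{Reg}\ge mb/2)\ge\frac b{2m}=\frac1{24Jm}\ge m^{-2}.$$
This proves the second claim. ∎

### C.3 Proof of Theorem 3

Append two coordinates $\omega_0$ and $\omega$, each observed independently with unit variance, and let
$$\Pi_0=\big(G_0^m\times\{\sqrt m\}\times\{0\}\big)\cup\big(G^m\times\{\sqrt m\}\times\{\pm m^2\}\big).$$
The coordinate $\omega_0$ is an intercept and cancels from all value differences. Policies in the first set have standard error in $[\sqrt m,\sqrt{3m}]$. Those in the second have standard error in $[m^2,2m^2]$. Hence $\kappa\le d^2$.

**Upper bound.** Use the penalty $q$ of Section 4.1, leaving the new coordinates unpenalized. The resulting algorithm applies (2) in each context and plays $m^2\operatorname{sign}X_\omega$ in the last coordinate. That coordinate has expected value $m^2|\omega|(1-2Q(|\omega|))$, which is nonnegative and at least $m^2|\omega|-m^2$.

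By Proposition 1, the expected regret against a policy in the first set is at most $34\sqrt m$.

For the second set, note that $|\tilde y-y|\le|Y-y|+2\sqrt{\log L}$. The action is greedy for $(T,\tilde y)$, so its expected regret against any action in $G$ is at most
$$\mathbb E\big[|T-t|+2L|\tilde y-y|\big]\le1+2L\big(1+2\sqrt{\log L}\big)\le m.$$
The total expected regret against a policy in the second set is thus at most $2m^2$. Therefore $\mathsf C\le34$.

**Lower bound.** Set $\omega_0=\omega=0$ and draw the blocks from $\lambda^{\otimes m}$. Lemma 1 still applies. So at some parameter in the support, the expected regret against the best policy of the first set is at least $m/(12J)$. Hence
$$\mathsf C\ge\frac m{12J\sqrt{3m}}\ge\frac{\sqrt m}{21J}.$$
Rescaling as in A.1 finishes the proof. ∎

### C.4 Proof of Proposition 3

Let $P_0$ be the law of the data at $\theta=0$. Let $P_1$ be its law when all $t_i=0$ and the $y_i$ are independent and uniform on $\{\pm m^{-1/4}\}$. Then
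$$1+\chi^2(P_1\|P_0)=\cosh(m^{-1/2})^m\le e^{1/2}.$$
The total variation distance is therefore at most $\frac12\sqrt{e^{1/2}-1}<\frac12$.

Under $P_0$ every policy has value $0$, so $P_0(\underline V>0)\le1/4$. Under $P_1$ the best policy in $G_0^m$ has value $m^{3/4}$. If $r<m^{3/4}$, then $P_1(\underline V>0)\ge3/4$, a contradiction. ∎

## D Proof for Section 5

*Proof of Theorem 4.* Change coordinates so that $\Lambda=I$. The set $\Theta$ is compact with nonempty interior. The value of any algorithm is continuous in $\theta$ and lies in $[-1,1]$ on $\Theta$. Write $F=V(\mathcal A,\cdot)$.

For a prior $\mu$ on $\Theta$, the optimal Bayes value is
$$\mathcal U(\mu)=\int\max_{\pi\in\Pi}\langle\pi,k_\mu(x)\rangle\,dx,\qquad k_\mu(x)=\int\theta\,\varphi(x-\theta)\,\mu(d\theta).$$
It is a supremum of weakly continuous linear functionals, so it is lower semicontinuous. It also satisfies $\mathcal U(\mu)\ge\int F\,d\mu$.

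Let $\nu$ be uniform on $\Theta$ and fix $\varepsilon\in(0,1)$. Choose $\mu^*$ to minimize $\mathcal U(\mu)-\int F\,d\mu$ over the compact convex set of priors $(1-\varepsilon)\mu'+\varepsilon\nu$. Define
$$\psi(x)=\log\int e^{\langle x,\theta\rangle-\|\theta\|^2/2}\,\mu^*(d\theta),\qquad\rho=\max_{\theta\in\Theta}\|\theta\|.$$
Then $\nabla\psi$ is the posterior mean and $\nabla^2\psi$ is the posterior covariance. Since $\mu^*\ge\varepsilon\nu$, we have $0\prec\nabla^2\psi\preceq\rho^2I$.

For $\pi\ne\pi'$, the function $\langle\pi-\pi',\nabla\psi(x)\rangle$ is strictly increasing in the direction $\pi-\pi'$. Ties therefore occur only on a null set. The Bayes algorithm
$$\mathcal A'(x)=\operatorname*{arg\,max}_{\pi\in\Pi}\langle\pi,\nabla\psi(x)\rangle$$
is unique almost everywhere. Write $F'=V(\mathcal A',\cdot)$.

Fix $\theta\in\Theta$ and let $\mu_\theta=(1-\varepsilon)\delta_\theta+\varepsilon\nu$. By uniqueness and dominated convergence, the right derivative of $s\mapsto\mathcal U((1-s)\mu^*+s\mu_\theta)$ at $0$ is $\int F'\,d(\mu_\theta-\mu^*)$. Minimality of $\mu^*$ gives
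$$\int(F'-F)\,d\mu_\theta\ge\int(F'-F)\,d\mu^*=\mathcal U(\mu^*)-\int F\,d\mu^*\ge0.$$
Since $F'-F\le2$, it follows that $F'(\theta)\ge F(\theta)-2\varepsilon/(1-\varepsilon)$. Choose $\varepsilon$ so that $2\varepsilon/(1-\varepsilon)\le\eta$.

It remains to show that $\mathcal A'$ is reward-penalized. The convex function $\psi_1=\psi/\rho^2$ has a $1$-Lipschitz gradient, so its convex conjugate $\psi_1^*$ is $1$-strongly convex. Thus $q=\psi_1^*-\frac12\|\cdot\|^2$ is closed, proper and convex, and
$$\operatorname*{arg\,min}_\theta\Big\{\tfrac12\|x-\theta\|^2+q(\theta)\Big\}=\operatorname*{arg\,max}_\theta\big\{\langle x,\theta\rangle-\psi_1^*(\theta)\big\}=\frac{\nabla\psi(x)}{\rho^2}.$$
The greedy policy for this estimate is $\mathcal A'(x)$.

Replacing $\mathcal A$ by $\mathcal A'$ increases $\mathsf W$ and $\mathsf C$ by at most $\eta/\sigma_{\min}$. Letting $\eta\to0$ gives the last claim. ∎
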